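\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}

\title{On Pricing Data Privacy with an Exit Option:\\
A Short Proof of the Sufficient Condition for Incentive Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer who uses personal data repeatedly must compensate owners who can
misreport their privacy preferences and can leave the market. Zhang and Zhu have
given payment formulas, and two inequalities on the privacy allocation, that
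guarantee dynamic incentive compatibility. Their market has a finite horizon,
bounded payoffs and Markovian preferences, and each owner expects the others to
report truthfully and to stay. This work gives a short, self-contained proof of
that guarantee. At a truthful report, one of the two inequalities says that the
posted price for leaving is nonpositive. Leaving early is therefore never
profitable, and a telescoping sum and a backward induction finish the proof. No
envelope theorem, optimal stopping theory or monotonicity of preferences is
needed. The original theorem is explained and proved by its authors as a
sufficient condition, but it is worded as a necessary one. We show that the
literal wording is false and, for preference kernels with densities and bounded
derivatives, prove a corrected converse.
\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} measures the exposure caused by one use of a
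database with a single number $\epsilon$, which makes privacy a quantity that can
be bought \cite{GR}. When the data are used many times, the trade becomes
dynamic. An owner's concern for privacy changes with his past exposure, and he may
wish to withdraw. The buyer must then guard against owners who combine false
reports with a well-timed exit.

Zhang and Zhu \cite{ZZ} have modeled such a market. Their main result
\cite[Theorem~4]{ZZ} builds three payments from the privacy allocation: one for
staying, one for leaving, and a posted price attached to the date of leaving. If
two inequalities hold, the market is \emph{dynamically incentive compatible}
(DIC). Their proof estimates differences of payments through a chain of suprema
and infima over exit dates. It rests on a one-shot deviation principle, an
envelope lemma and a monotonicity lemma, each proved separately.

Our starting point is to put the true preference in place of the report in the
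second inequality. Every term vanishes except the posted price, which must
therefore be nonpositive. This identifies the owner's best plan in advance: tell
the truth and stay to the end. Checking that nothing beats this plan takes two
lines.

The direction of the theorem needs a comment. Its printed statement asserts that
the formulas and the inequalities hold in every DIC market. The discussion after
it calls the inequalities a sufficient condition, and its proof
\cite[Appendix~E]{ZZ} assumes them and derives DIC. It is this implication that we
prove. The printed direction cannot be proved, because it is false.

This paper makes three contributions.
\begin{itemize}
\item[1.] We prove the sufficient condition in the model of \cite{ZZ}, with many
owners, history-dependent rules and endogenous preferences, against all joint
deviations in reporting and stopping (Theorem~\ref{thm:main}). The whole proof is
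Appendix~\ref{app:main}. It calls on no other result, here or elsewhere, and it
does without the full-support and monotonicity assumptions of \cite{ZZ}.
\item[2.] With those two assumptions and bounded kernel derivatives, we recover
the two claims that accompany the original theorem: the envelope identity and the
optimality of the threshold rule. In fact the hypotheses force the posted price to
be zero and make every exit date equally good (Corollary~\ref{cor:flat}).
\item[3.] We refute the literal wording with a two-period market
(Proposition~\ref{prop:example}). For kernels with densities and bounded
derivatives, we prove the formulas and inequalities that do hold in every DIC
market (Proposition~\ref{prop:converse}).
\end{itemize}

\subsection*{Organization}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets
out the market. Section~\ref{sec:dic} treats the sufficient condition and then its
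converse. Section~\ref{sec:end} closes the paper. The proofs are in the
appendices, and Table~\ref{tab:notation} lists the notation.

\section{Related Work}\label{sec:related}

Ghosh and Roth \cite{GR} have studied the purchase of differential privacy in a
static auction. The dynamic market, the payment formulas and the two inequalities
considered here are due to Zhang and Zhu \cite{ZZ}. The closest other work is
their single-agent theory of mechanisms with an exit option \cite{ZZexit}, which
also proceeds through a one-shot deviation principle and expresses payments by
potential functions. They have later studied repeated participation decisions with
many agents \cite{ZZoff}. We know of no subsequent simplification of the proof in
\cite{ZZ}.

Our tools are classical. Describing incentive compatibility by inequalities on a
potential goes back to Rochet \cite{Rochet}. Payments that telescope to a
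prescribed continuation payoff appear in Bergemann and V\"alim\"aki \cite{BV} and
in Pavan, Segal and Toikka \cite{PST}. Verifying a candidate value function
against one-period actions is standard dynamic programming (see, e.g.,
\cite{Blackwell}). What we add is the observation that the hypotheses of \cite{ZZ}
eliminate the stopping problem, so that these tools suffice.

There is also work on implementing stopping rules and on necessary conditions.
Kruse and Strack \cite{KS} have implemented threshold rules by posted prices
computed from a constrained process, and the posted price of \cite{ZZ} has a
similar form. The authors of \cite{PST} have characterized incentive compatibility
in Markov environments by an envelope formula and integral monotonicity. Yoon
\cite{Yoon} gives an elementary two-period account. Our
Proposition~\ref{prop:converse} adapts that characterization by treating exit as
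part of the allocation. We prove it directly, by the envelope argument of Milgrom
and Segal \cite{MS}, and claim no novelty for the method.

\section{Dynamic Data Privacy Market Model}\label{sec:model}

This section restates the model of \cite{ZZ}. Periods are indexed by
$\T=\{0,\dots,T\}$, and $\T_t=\{t,\dots,T\}$. One buyer faces finitely many
owners. As in \cite{ZZ}, each owner believes that the others report truthfully and
stay until $T$. Incentives can thus be checked one owner at a time, so we fix an
owner and drop his index.

\subsection{Mechanism and Preference Dynamics}

In period $t$ the owner knows his preference $v\in V_t=[\underline v_t,\bar v_t]$
and the public history $h$ of reports and allocations. We call $(v,h)$ his
\emph{state}. He sends a report $r\in V_t$ and decides whether to leave. In period
$T$ he must leave. The other owners simultaneously report $w$. Preferences are
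Markovian and conditionally independent across owners, so the law of $w$, given
all that he knows, depends only on $h$.

A mechanism $\Gamma=\langle\sigma,\beta,\theta,\rho\rangle$ sets the privacy level
$\epsilon_t=\sigma_t(r,w,h)\ge0$, which costs the owner
\[
\ell(v,\epsilon_t)=v\,(e^{\epsilon_t}-1).
\]
It pays him $\beta_t(r,w,h)$ if he stays and $\theta_t(r,w,h)+\rho(t)$ if he
leaves. His payoff is the sum of payments less losses, up to and including the
period in which he leaves. If he stays, his next state is
\[
v_{t+1}=K_{t+1}(v,\epsilon^t;c_{t+1}),\qquad h_{t+1}=(h,r,w,\epsilon_t),
\]
where $\epsilon^t=(\epsilon_0,\dots,\epsilon_t)$ and the intrinsic preference
$c_{t+1}$ is an independent shock.

All rules and kernels are measurable, and allocations and payments are bounded.
The formulas of \cite{ZZ} involve $K'_t=\partial K_t/\partial v$. We take this
derivative to exist and be bounded. Theorem~\ref{thm:main} uses this only to know
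that the integrals (\ref{eq:Lambda}) below are defined and bounded.

We write $\E[\,\cdot\mid v]$ for the expectation under truthful reporting from the
state $(v,h)$ in period $t$, and $\E_w$ for the average over $w$. The history is
usually suppressed. In particular, the expected loss of an owner with preference
$v$ and report $r$ is $v\,q_t(r)$, where
$q_t(r)=\E_w[e^{\sigma_t(r,w,h)}-1]\ge0$.

\subsection{Dynamic Incentive Compatibility}

A \emph{strategy} chooses reports and exit decisions from everything the owner has
observed. A \emph{stopping rule} $\phi$ is a measurable family of regions
$R_t(h)\subseteq V_t$, with $R_T(h)=V_T$, and tells him to leave when
$v\in R_t(h)$.

\begin{definition}[DIC]\label{def:dic}
The market is DIC if each owner has a stopping rule $\phi$ such that, from every
state, truthful reporting with exit according to $\phi$ earns at least as much in
expectation as any strategy. Such a rule is called \emph{optimal}.
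\end{definition}

This is the condition that \cite{ZZ} expresses through a Bellman equation.

Let $J_t(v,r;\tau)$ be the expected payoff from period $t$ on of an owner who has
preference $v$, reports $r$ now, is truthful afterwards, and leaves in period
$\tau\in\T_t$. Past payoffs are sunk and are left out. Define the \emph{distance}
\begin{equation}\label{eq:d}
d_t(r,v;\tau)=J_t(r,r;\tau)-J_t(v,r;\tau).
\end{equation}
The period-$t$ payment cancels in this difference. Hence $d_t(r,v;\tau)$ is the
distance $d^{-S}$ of \cite{ZZ}, and $d_t(r,v;t)=(v-r)\,q_t(r)$ is their $d^{S}$.

\section{Characterization of DIC}\label{sec:dic}

\subsection{The Sufficient Condition}

Let $\mathcal G_t^s=\prod_{k=t+1}^{s}K'_k(v_{k-1},\epsilon^{k-1};c_k)$, with
$\mathcal G_t^t=1$, and define
\begin{equation}\label{eq:Lambda}
\Lambda_t(v,v';\tau)=\int_{v'}^{v}
\E\Big[\sum_{s=t}^{\tau}(1-e^{\epsilon_s})\,\mathcal G_t^s\;\Big|\;x\Big]dx .
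\end{equation}
The one-period and the maximal \emph{information rents} are
\begin{equation}\label{eq:SW}
S_t(v)=\Lambda_t(v,\bar v_t;t),\qquad
W_t(v)=\max_{\tau\in\T_t}\Lambda_t(v,\bar v_t;\tau).
\end{equation}
Given thresholds $\kappa(t)\in V_t$, the payments of \cite{ZZ} are
\begin{align}
\beta_t(r,w,h)&=W_t(r)-\E[W_{t+1}(v_{t+1})\mid r]+\ell(r,\sigma_t(r,w,h)),
  \qquad t<T,\label{eq:beta}\\
\theta_t(r,w,h)&=S_t(r)+\ell(r,\sigma_t(r,w,h)),\label{eq:theta}\\
\rho(t)&=\E\Big[\sum_{s=t}^{T-1}\big(D_s-D_{s+1}\big)\;\Big|\;\kappa(t)\Big],
  \qquad D_s=(W_s-S_s)(v_s\wedge\kappa(s)).\label{eq:rho}
\end{align}
The expectation in (\ref{eq:rho}) starts from a fixed reference history, so that
$\rho$ depends on the date alone.

\begin{theorem}[{sufficient condition of \cite[Theorem~4]{ZZ}}]\label{thm:main}
Let the payments be given by (\ref{eq:beta})--(\ref{eq:rho}). Suppose that for
every owner, period $t$, history, and $v,r\in V_t$,
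\begin{align}
S_t(r)-S_t(v)&\le d_t(r,v;t),\tag{C1}\label{C1}\\
W_t(r)-W_t(v)&\le\min_{\tau\in\T_t}d_t(r,v;\tau)-\max_{\tau\in\T_t}\rho(\tau).
\tag{C2}\label{C2}
\end{align}
Then the market is DIC. More precisely, from every state, truthful reporting until
$T$ earns $W_t(v)$, and no strategy earns more.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

The payments refund a truthful owner's loss. On top of the refund he receives
$W_t$ if he stays to the end, and $S_t+\rho(t)$ if he leaves now. Since
$S_t\le W_t$, only a positive posted price could tempt him to leave, and
(\ref{C2}) forbids one. The exit date $T$ is deterministic, so the theorem holds
whether the optimization over exit dates in \cite{ZZ} is read as ranging over
fixed dates or over stopping times.

\begin{remark}[Correspondence with the printed formulas]\label{rem:print}
The left side of (\ref{C1}) is $\Lambda_t(r,v;t)$, as in \cite{ZZ}. The formula
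for $\theta_t$ is printed there with an unspecified horizon, which their proof
takes to be $t$. Apart from slips in indices and in the order of arguments, we
have made two corrections. In (\ref{eq:Lambda}) we have moved a parenthesis, as
the discussion following their envelope lemma requires. In (\ref{eq:rho}) we have
read a printed sum over horizons as the maximum $W_s$. Neither correction affects
the proof of Theorem~\ref{thm:main}. All that it uses about (\ref{eq:Lambda}),
(\ref{eq:SW}) and (\ref{eq:rho}) is that $S_t\le W_t$, $S_T=W_T$ and $\rho(T)=0$.
\end{remark}

\subsection{The Envelope Identity and the Threshold Rule}

The proof in \cite{ZZ} ends by asserting that truthful payoffs equal $\Lambda_t$.
In addition, the posted price is meant to make it optimal to leave once
$v\ge\kappa(t)$. To recover these claims we now bring in the two assumptions of
\cite{ZZ}.

\begin{assumption}\label{as:density}
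Given the past, each $v_t$ has a strictly positive density on $V_t$.
\end{assumption}

\begin{assumption}\label{as:fosd}
For fixed $\epsilon^t$, the law of $v_{t+1}$ is nondecreasing in $v_t$ in the
sense of first-order stochastic dominance.
\end{assumption}

They enter only through the following chain rule.

\begin{lemma}\label{lem:chain}
Fix $\epsilon^t$ and write $K(x)=K_{t+1}(x,\epsilon^t;c_{t+1})$. Let $\Phi$ be an
indefinite integral of a bounded measurable function $g$ on $V_{t+1}$. Under
Assumption~\ref{as:density},
\[
\frac{d}{dx}\,\E\big[\Phi(K(x))\big]=\E\big[g(K(x))\,K'(x)\big].
\]
If Assumption~\ref{as:fosd} also holds and $g\ge0$, this derivative is
nonnegative.
\end{lemma}

\begin{corollary}\label{cor:flat}
Under Assumptions~\ref{as:density} and~\ref{as:fosd} and the hypotheses of
Theorem~\ref{thm:main}, we have $\rho\equiv0$ and
\[
J_t(v,v;\tau)=\Lambda_t(v,\bar v_t;\tau)=S_t(v)\qquad\text{for all }\tau\in\T_t .
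\]
Every stopping rule is optimal, including the threshold rule given by $\kappa$.
\end{corollary}

\begin{proof}
Both statements are proved in Appendix~\ref{app:flat}.
\end{proof}

Corollary~\ref{cor:flat} shows that (\ref{C2}) is restrictive: later periods can
contribute nothing to the current information rent. The hypotheses can nevertheless
be met. Suppose that the kernels depend on past allocations but not on the previous
preference, and that each $q_t$ is nonincreasing. Then
$W_t(v)=S_t(v)=\int_v^{\bar v_t}q_t$, $\rho\equiv0$, and
$d_t(r,v;\tau)=(v-r)q_t(r)$ for all $\tau$. Both conditions follow from
$\int_r^v q_t\le(v-r)q_t(r)$.

\subsection{The Necessary Condition}

Read literally, \cite[Theorem~4]{ZZ} says that under
Assumptions~\ref{as:density} and~\ref{as:fosd} every DIC market satisfies
(\ref{eq:beta})--(\ref{eq:rho}), (\ref{C1}) and (\ref{C2}). This fails even if one
is allowed to choose the payments anew.

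\begin{proposition}\label{prop:example}
There is a DIC market with one owner and two periods that satisfies
Assumptions~\ref{as:density} and~\ref{as:fosd}, uses the payments
(\ref{eq:beta})--(\ref{eq:rho}), and violates (\ref{C2}). Its allocation rule
violates (\ref{C2}) under all payments with $\rho(T)=0$. The same allocation rule
also belongs to DIC markets that violate (\ref{eq:beta}) and (\ref{eq:theta}).
\end{proposition}

\begin{proof}
The market is constructed in Appendix~\ref{app:example}.
\end{proof}

A true converse is obtained by measuring the rent up to the owner's actual exit.
For a stopping rule $\phi$, let $\tau_t$ be the first period $s\ge t$ with
$v_s\in R_s(h_s)$. Put $\tau[r]=t$ if $r\in R_t$, and $\tau[r]=\tau_{t+1}$
otherwise. The definitions of $J_t$, $d_t$ and $\Lambda_t$ apply unchanged to
these random horizons.

\begin{proposition}\label{prop:converse}
Under Assumption~\ref{as:density}, let $\Gamma$ be DIC and let $\phi$ be an
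owner's optimal stopping rule. There are bounded measurable functions
$\gamma_t(h)$ such that $U_t(v)=\gamma_t(h)+\Lambda_t(v,\bar v_t;\tau_t)$
satisfies
\begin{align}
\E_w\,\beta_t(r,w,h)&=U_t(r)-\E[U_{t+1}(v_{t+1})\mid r]+r\,q_t(r),
   && r\notin R_t,\label{eq:N1}\\
\E_w\,\theta_t(r,w,h)+\rho(t)&=U_t(r)+r\,q_t(r), && r\in R_t,\label{eq:N2}\\
U_t(r)-U_t(v)&\le d_t(r,v;\tau[r]), && r,v\in V_t.\label{eq:N3}
\end{align}
Conversely, suppose that a mechanism satisfies (\ref{eq:N1})--(\ref{eq:N3}) for
each owner, with some $\phi$ and some such $\gamma$. Then it becomes DIC, with
$\phi$ optimal, once $\beta_t$ on $R_t$ and $\theta_t$ outside $R_t$ are replaced
by a sufficiently negative constant.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:converse}.
\end{proof}

Thus the allocation rule and the stopping rule determine the expected payments that
a truthful owner actually receives, up to the terms $\gamma_t(h)$. The remaining
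payments only have to be unattractive.

\section{Conclusion}\label{sec:end}

We have derived the sufficient condition of Zhang and Zhu from the sign of the
posted price, a telescoping sum and a backward induction. The proof is short
because the condition removes every gain from leaving early. For the same reason,
the condition covers no market in which a truthful owner strictly prefers to
leave before $T$. For kernels with densities and bounded derivatives, such markets
can be analyzed with Proposition~\ref{prop:converse}.

\begin{table}[htbp]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$v,\ r,\ w,\ h$ & preference, own report, others' reports, public history\\
$\sigma,\ \beta,\ \theta,\ \rho$ & allocation, payment for staying, payment for
leaving, posted price\\
$q_t(r)$ & expected loss per unit of preference\\
$J_t(v,r;\tau),\ d_t(r,v;\tau)$ & expected payoff and distance with exit in
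period $\tau$\\
$S_t,\ W_t$ & one-period and maximal information rents\\
$R_t,\ \tau_t,\ \kappa(t)$ & stopping region, exit time, threshold\\
\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By definition $S_t\le W_t$ and $S_T=W_T$. Also $\rho(T)=0$, because the sum in
(\ref{eq:rho}) is then empty. Taking $r=v$ in (\ref{C2}) gives $\rho(t)\le0$.

By (\ref{eq:beta}) and (\ref{eq:theta}), a truthful owner nets
$W_s(v_s)-\E[W_{s+1}(v_{s+1})\mid v_s]$ in a period $s$ in which he stays, and
$S_s(v_s)+\rho(s)$ in the period in which he leaves. The expected sum telescopes,
so at every history
\begin{equation}\label{eq:truth}
J_t(r,r;t)=S_t(r)+\rho(t),\qquad J_t(r,r;T)=W_t(r).
\end{equation}
Subtract the distance (\ref{eq:d}). Using (\ref{C1}) in the first line, and
(\ref{C2}) with $\tau=T$ in the second,
\begin{align}
J_t(v,r;t)&=S_t(r)+\rho(t)-d_t(r,v;t)\le S_t(v)+\rho(t)\le W_t(v),
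  \label{eq:leave}\\
J_t(v,r;T)&=W_t(r)-d_t(r,v;T)\le W_t(v).\label{eq:stay}
\end{align}

We show by backward induction on $t$ that no strategy earns more than $W_t(v)$
from any period-$t$ state. If the owner reports $r$ and leaves, as he must when
$t=T$, he earns $J_t(v,r;t)$. Suppose that he reports $r$ and stays. By induction
he earns at most $W_{t+1}$ from the next state, which by (\ref{eq:truth}) is what
truthful reporting until $T$ earns there. His total is therefore at most
$J_t(v,r;T)$. By (\ref{eq:leave}) and (\ref{eq:stay}), he earns at most $W_t(v)$
in both cases. By (\ref{eq:truth}), truthful reporting until $T$ attains this
bound.\hfill$\square$

\section{Proofs of Lemma~\ref{lem:chain} and Corollary~\ref{cor:flat}}
\label{app:flat}

\emph{The lemma.} We have $\Phi'=g$ outside a Lebesgue null set. For each $x$, the
variable $K(x)$ has a density and so avoids that set almost surely. The difference
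quotients of $\Phi(K(\cdot))$ at $x$ thus converge almost surely to
$g(K(x))K'(x)$. They are bounded by $\sup|g|\,\sup|K'|$, and dominated convergence
gives the formula. If $g\ge0$, then $\Phi$ is nondecreasing, and
Assumption~\ref{as:fosd} makes $\E[\Phi(K(x))]$ nondecreasing in $x$.

\medskip
\noindent\emph{The corollary.} Put
$a_t^s(x)=\E[(e^{\epsilon_s}-1)\mathcal G_t^s\mid x]$. Then $a_s^s=q_s\ge0$, and
$a_t^s(x)=\E[a_{t+1}^s(v_{t+1})K'_{t+1}\mid x]$ for $t<s$. Conditioning on $w$
fixes $\epsilon^t$ and $h_{t+1}$, so the lemma and backward induction give
$a_t^s\ge0$. Since
$\Lambda_t(v,\bar v_t;\tau)=\sum_{s=t}^{\tau}\int_v^{\bar v_t}a_t^s$, we obtain
\begin{equation}\label{eq:sandwich}
0\le S_t(v)\le\Lambda_t(v,\bar v_t;\tau)\le W_t(v).
\end{equation}

The sum in (\ref{eq:rho}) telescopes to $D_t-D_T=D_t\ge0$. As (\ref{C2}) gives
$\rho\le0$, we have $\rho\equiv0$. (By (\ref{eq:sandwich}), the same argument
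applies to the printed version of (\ref{eq:rho}) mentioned in
Remark~\ref{rem:print}.)

Now (\ref{C2}) with $\tau=t$, used for both orders of $v$ and $r$, reads
\[
(v-r)\,q_t(v)\le W_t(r)-W_t(v)\le(v-r)\,q_t(r).
\]
Thus $W_t$ is Lipschitz, and $v\mapsto W_t(v)+v\,q_t(r)$ is minimized at $r$.
Hence $W_t'=-q_t$ almost everywhere. Since $W_t(\bar v_t)=0$, we get $W_t=S_t$,
and (\ref{eq:sandwich}) gives $\Lambda_t(v,\bar v_t;\tau)=S_t(v)$.

A truthful owner who leaves in period $s$ therefore nets $W_s(v_s)$. By the
telescoping in Appendix~\ref{app:main}, he earns $W_t(v)$ under every stopping
rule. By Theorem~\ref{thm:main} this is optimal.\hfill$\square$

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

Take $T=1$ and $V_0=V_1=[0,1]$, with $v_0$ uniform. Given $v_0=v$, let $v_1$ have
density and distribution function
\[
f(y\mid v)=1+v\,(y-\tfrac12)\ge\tfrac12,\qquad
F(y\mid v)=y-\tfrac12\,v\,y(1-y).
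\]
Both assumptions hold, and $\E[v_1\mid v]=\frac12+\frac{v}{12}$. Let
$K_1(v;c)=F^{-1}(c\mid v)$ with $c$ uniform. At $y=K_1(v;c)$ we have
$K_1'=y(1-y)/(2f(y\mid v))$, which is bounded and has mean $\frac1{12}$.

Choose $\sigma_0\equiv\ln2$ and $\sigma_1\equiv\ln13$, so that $q_0=1$ and
$q_1=12$. Then
\[
S_0(v)=1-v,\qquad W_0(v)=2(1-v),\qquad S_1(v)=W_1(v)=12(1-v).
\]
Formulas (\ref{eq:beta})--(\ref{eq:rho}) give the constants
\[
\beta_0=-4,\qquad\theta_0=1,\qquad\theta_1=12,\qquad
\rho(0)=1-\kappa(0),\qquad\rho(1)=0 .
\]
Reports affect neither allocations nor payments, so the market is DIC. However,
(\ref{C2}) at $t=0$, $r=0$, $v=1$ would require
\[
2=W_0(0)-W_0(1)\le d_0(0,1;0)-\rho(1)=1 .
\]
This contradiction involves the payments only through $\rho(1)=0$. Finally, any
other constants $\beta_0$ and $\theta_0$ also give a DIC market, and they violate
(\ref{eq:beta}) and (\ref{eq:theta}).\hfill$\square$

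\section{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

For any mechanism and stopping rule $\phi$, let $u_t$ be the payoff of truthful
reporting with exit according to $\phi$. Put $Q_r(x)=J_t(x,r;\tau[r])$. Let
$p_t(r)$ denote the left side of (\ref{eq:N1}) or (\ref{eq:N2}), whichever applies
to $r$. Then $Q_r(r)=u_t(r)$ and
\begin{equation}\label{eq:Q}
Q_r(x)=p_t(r)-x\,q_t(r)+\mathbf 1\{r\notin R_t\}\,
\E\big[u_{t+1}\big(K_{t+1}(x,\epsilon^t;c_{t+1}),h_{t+1}\big)\big].
\end{equation}
Here $\epsilon^t$ and $h_{t+1}$ are generated by the report $r$ and do not depend
on $x$.

\medskip
\noindent\emph{Necessity.} DIC gives $u_t=\max_rQ_r$. With $u$ in place of $U$,
the equality $Q_r(r)=u_t(r)$ is (\ref{eq:N1})--(\ref{eq:N2}), and the inequality
$Q_r(v)\le u_t(v)$ is (\ref{eq:N3}). Set $\gamma_t(h)=u_t(\bar v_t,h)$. It remains
to show that $u_t$ is an indefinite integral of the bounded function
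\[
m_t(x)=\E\Big[\sum_{s=t}^{\tau_t}(1-e^{\epsilon_s})\mathcal G_t^s\;\Big|\;x\Big]
=-q_t(x)+\mathbf 1\{x\notin R_t\}\,\E[m_{t+1}(v_{t+1})K'_{t+1}\mid x].
\]
We use backward induction, the terms with index $t+1$ being absent when $t=T$.
Apply Lemma~\ref{lem:chain} to (\ref{eq:Q}) for each $w$, and average by dominated
convergence. This shows that the functions $Q_r$ are differentiable with uniformly
bounded derivatives, and that $Q_r'(r)=m_t(r)$. Their maximum $u_t$ is therefore
Lipschitz. At an interior point $r$ where $u_t$ is differentiable, the function
$u_t-Q_r\ge0$ vanishes, so $u_t'(r)=Q_r'(r)=m_t(r)$. This holds almost everywhere,
which completes the induction.

\medskip
\noindent\emph{Sufficiency.} By (\ref{eq:N1}), (\ref{eq:N2}) and (\ref{eq:Q}),
backward induction gives $u_t=U_t$. Replace the payments named in the statement by
$-M$. This changes neither $u_t$ nor $Q_r$. Suppose that $t=T$, or that no
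strategy earns more than $U_{t+1}$ from period $t+1$. An owner who reports $r$ and
takes the exit decision that $\phi$ prescribes for $r$ earns at most
\[
Q_r(v)=U_t(r)-d_t(r,v;\tau[r])\le U_t(v).
\]
With the other decision he earns at most $-M+\max|\rho|+\sup|\ell|+\sup|U|$. For
large $M$ this is below $U_t(v)$ at every state. By backward induction, no
strategy earns more than $U_t$.\hfill$\square$

\end{document}
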